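# The Square-Root Rate of GAME on Expanders Is Tight over a Polynomial Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract—** The GAME algorithm of Jafarpour, Cevher and Schapire recovers a $k$-sparse vector from expander measurements by playing projected gradient ascent against best responses. Its error was proved to decay as $1/\sqrt T$ in the number $T$ of iterations and observed to decay as $1/T$, and the gap was left open. We show that the square root cannot be removed. Consider the Euclidean version of GAME with a constant step size, noiseless measurements, and $\ell_1$ radius equal to the norm of the signal. For large $k$ and $k\le T\le k^{5/3}$, its worst-case relative $\ell_1$ error on lossless expanders with left degree $d$ and $O(kd)$ rows is $\Theta(\sqrt{k/T})$, even with the best step size for the matrix. The lower bound holds with the optimal $O(k\log(N/k))$ measurements in dimension $N$, under every tie-breaking rule, and after hard thresholding.

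## I. INTRODUCTION

Expander-based compressive sensing measures a $k$-sparse vector $x^*\in\mathbb R^N$ with the normalized adjacency matrix $\Phi\in\mathbb R^{M\times N}$ of an unbalanced expander. Such matrices are cheap to store and apply, and they support stable recovery by $\ell_1$ minimization [2]. The GAME algorithm [1] solves the resulting nonsmooth problem as a zero-sum game. A dual player runs projected gradient ascent on a cube, a primal player answers with a vertex of an $\ell_1$ ball, and the answers are averaged.

The analysis in [1] requires $O(MR^2)$ iterations for relative accuracy $1/R$. The experiments there suggest a linear dependence on $R$, and the paper ends by asking to close this gap.

Earlier work bears on this question from two sides. *Lower bounds* for methods based on linear minimization [3], [4], [5] apply while the number of iterations is below the dimension. They leave room for a rate such as $M/T$. *Fast rates* are known when the projection is inactive. Noiseless GAME is then herding, that is, Frank–Wolfe with step $1/t$ [6], and the perceptron cycling theorem gives error $O(1/T)$ with an instance-dependent constant [7]; see also [8], [9], [10]. These results do not say whether expansion keeps that constant small, or whether a well-chosen projection helps.

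In this paper, we show that neither gives a uniform $M/T$ rate. For large $k$ and any $1\le R\le k^{1/3}$, we construct an expander with optimal parameters and two $k$-sparse signals. For every constant step size, GAME has relative error $\Omega(1/R)$ on one of the signals throughout its first $kR^2$ iterations. This holds whenever the radius exceeds $\|x^*\|_1$ by at most a small multiple of the target error. A regret bound matches it, so in the worst case only a factor of the left degree can be removed from the bound of [1]. The horizon can be polynomially larger than both $M$ and $N$.

At the core of the construction is a tree of columns. Its leaves become due for selection together, so they are selected in bursts. The tree amplifies the bursts until its root, which is outside the support, must be selected repeatedly. It also attenuates the feedback that would otherwise spread the bursts out. Alternating vectors on trees were used by Guruswami, Manohar and Mosheiff [11], who mention a related construction of Alon, to show that sparse matrices can be badly conditioned in $\ell_2$. We use that static idea. Our work is to show that GAME sustains the oscillation, including when the projection is active.

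## II. PRELIMINARIES

A $(2k,\epsilon,d)$-expander is a bipartite graph of left degree $d$ in which every set of $s\le2k$ left vertices has at least $(1-\epsilon)ds$ neighbors. We write $A$ for its adjacency matrix, $a_i$ for the columns of $A$, and $\Phi=A/d$. Throughout, $\epsilon\in(0,1/6)$ is fixed, and constants depend only on $\epsilon$.

We use two known facts.

**Theorem II.1** ([2]; see [1, Sec. IV] and [12, Ch. 13]).

*(a) There is a constant $C$ such that, for $N\ge4k$ and $d\ge C\log(N/k)$, some $(2k,\epsilon,d)$-expander has $N$ columns and at most $Ckd$ rows.*

*(b) On any $(2k,\epsilon,d)$-expander, if $x^*$ is $k$-sparse and $\|x\|_1\le\|x^*\|_1$, then $\|x-x^*\|_1\le\frac{2}{1-6\epsilon}\|\Phi(x-x^*)\|_1$.*

Let $\Pi_B$ denote coordinatewise clipping to $[-B,B]$, and let $\operatorname{sign}(0)=0$.

---
**Algorithm 1** GAME [1]

**Inputs:** $y$, $\Phi$, radius $\tau$, step size $\eta$, horizon $T$. Set $P^1=0$.

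For $t=1,\dots,T$:
1. Let $\xi=-\Phi^\top P^t$, and choose any $i$ maximizing $|\xi_i|$.
2. Set $x^t=\tau\operatorname{sign}(\xi_i)e_i$.
3. Set $P^{t+1}=\Pi_1(P^t+\eta(\Phi x^t-y))$.

**Output:** $\hat x=\frac1T\sum_tx^t$.

---

The following is the argument of [1], using the Euclidean norm of the columns.

**Lemma II.1.** *Let $y=\Phi x^*+\mu$, with $\|x^*\|_1\le\tau$ and $\|\mu\|_2\le\tau/\sqrt d$. For $\eta=\sqrt{Md/T}/(3\tau)$,*
$$\|\Phi\hat x-y\|_1\le\|\mu\|_1+3\tau\sqrt{M/(dT)}.$$

*Proof:* Put $g_t=\Phi x^t-y$. Columns of $\Phi$ have Euclidean norm $1/\sqrt d$, so $\|g_t\|_2\le G=3\tau/\sqrt d$. For $P\in[-1,1]^M$, telescoping $\|P^t-P\|_2^2$ gives
$$\textstyle\sum_t(P-P^t)^\top g_t\le M/(2\eta)+\eta TG^2/2=G\sqrt{MT}.$$
Since $x^t$ is a best response, $(P^t)^\top g_t\le(P^t)^\top(\Phi x^*-y)\le\|\mu\|_1$. Divide by $T$ and maximize over $P$. ■

For the lower bound we take $y=\Phi x^*$ and rescale. Set
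$$B=d/(\eta\tau),\qquad p=x^*/\tau,\qquad D(t)=-BP^{t+1}.$$
The *score* of column $i$ is $s_i=a_i^\top D$, and $\lambda=\max_i|s_i|$. If $\lambda>0$, the step *picks* a column with $|s_i|=\lambda$, positively or negatively according to $\sigma=\operatorname{sign}(s_i)$, and performs
$$D\leftarrow\Pi_B(D+Ap-\sigma a_i).\tag{1}$$
If $\lambda=0$, as at the first step, the step is idle and $\sigma=0$. A connected component of the graph on which $p$ vanishes keeps $D=0$ and is never picked.

The dynamics are invariant under changing the sign of a row, or of a column together with its entry of $p$. We may therefore work with signed matrices and $p\ge0$.

Let $S$ be the support of $p$. Let $f_i(t)$ be the number of positive minus negative picks of $i$ in the first $t$ steps, and let $f_i^+$ be its total number of positive picks. A step is *wasted* unless it is a positive pick in $S$. Let $w$ be the number of wasted steps, and define
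$$E=\sum_{i\in S}\big(p_i-f_i^+/T\big)_+.$$
If $\tilde x$ is obtained from $\hat x$ by zeroing any set of coordinates, then $\tilde x_i\le\tau f_i^+/T$. Hence
$$\|\tilde x-x^*\|_1\ge\tau E,\qquad w\le(1-\|p\|_1+E)T.\tag{2}$$

## III. A HARD EXPANDER

Until Section VI, $d$ is a fixed integer with $d\ge\max\{10^6,2500/\epsilon\}$. Put $m=d-1$ and $q=2500$.

Let $k\ge3d^{15}$, $1\le R\le k^{1/3}$ and $n=2\lfloor k/4\rfloor$. Let $L$ be the largest integer with $m^L\le mR$ and $d^{12}m^{3L}\le n$. Set
$$H=\lfloor n/(d^7m^L)\rfloor,\qquad B_0=m^{L+1}/100,\qquad\kappa=d^{-10}/R.$$
Then $L\ge1$, and
$$R/(2d^5)\le m^L\le dR,\qquad H\ge d^5m^{2L}.\tag{3}$$

The *core matrix* has three parts on disjoint rows. A row is *private* if it meets only one column.

**The tree.** The *root* is a column of level $L+1$, with entry $+1$ on $d$ rows of level $L+1$, called the *top rows*. For $\ell=L,\dots,1$, each row of level $\ell+1$ carries one *inner* column of level $\ell$. This column has entry $-1$ on that row and $+1$ on $m$ new rows of level $\ell$. Each of the $dm^L$ rows of level $1$ carries a *group* of $H$ *leaves*, of level $0$. A leaf has entry $-1$ on that row and $+1$ on $m$ private rows. There are $n_1=Hdm^L\le n/d^6$ leaves and at most $n_1/H$ inner columns.

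**The twins.** There are $n$ further columns, arranged in pairs. Each has entry $+1$ on $d-q$ private rows. The two columns of a pair also share $q$ rows, on which one has entry $+1$ and the other has entry $-1$.

**The singletons.** There are $201$ columns with $d$ private rows each.

**Lemma III.1.** *Up to row and column signs, the core is a $0/1$ matrix with at most $k$ columns, each containing $d$ ones. Every set of $s$ columns meets at least $(1-\epsilon)ds$ rows.*

*Proof:* The column count is at most $n+2n_1+201\le k$. Multiply tree rows and columns of level $\ell$ by $(-1)^\ell$, counting the private rows of leaves as level $0$. In each pair, negate the second twin and its private rows. All nonzero entries become $1$.

Any $s$ tree columns span a forest with $ds$ edges, so they meet at least $(d-1)s$ rows. Any $s$ twins meet at least $(d-q/2)s$ rows. ■

We use two signals of unit $\ell_1$ norm.

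- The signal $x^{(1)}$ has entries proportional to $1$ on twins, $d^3$ on leaves and $Hd^3$ on inner columns. It vanishes on the root and the singletons.
- The signal $x^{(2)}$ is supported on the singletons. It has one *heavy* entry $0.99$ and $200$ *light* entries $1/20000$.

In Sections IV and V we assume $|\|p\|_1-1|\le\kappa$ and prove $E>\kappa$. Note that, by (2),
$$E\le\kappa\quad\Longrightarrow\quad w\le2\kappa T.\tag{4}$$

## IV. SMALL AND MODERATE STEPS

In this section $x^*=x^{(1)}$ and $B\ge5/4$. The entries of $p$ are $\rho_0$ on twins, $\rho=d^3\rho_0$ on leaves and $H\rho$ on inner columns. They satisfy
$$0.9\le n\rho_0\le1.1,\qquad dH\rho\le\rho n_1\le1.1d^{-3}.$$
Their sum over the tree is at most $2.2d^{-3}$.

The private rows of a column always hold a common value. We call it $\gamma_u$ for a twin $u$ and $\alpha_i$ for a leaf $i$. The drift $Ap$ equals $\rho_0$ and $\rho$ on these rows, $-H\rho$ on the top rows, and zero elsewhere.

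A *site* is an inner column or a group. For a group $v$, let $f_v$ be the sum of $f_i$ over its leaves. Each row $j$ of level at least $1$ lies between a site $v$ below and a column $u$ above. Until the row in question is first clipped,
$$\alpha_i=\rho t-f_i,\qquad D_j=f_v-f_u,\tag{5}$$
with an additional term $-H\rho t$ on the top rows.

While no $\alpha_i$ has been clipped, a positive pick in a group takes a leaf of least count, and a negative pick takes one of greatest count. Thus all counts in group $v$ equal $\lfloor f_v/H\rfloor$ or $\lceil f_v/H\rceil$.

We first prove four invariants.

**Lemma IV.1.** *At all times, the score of a twin $u$ is within $q$ of $(d-q)\gamma_u$. Moreover, $\gamma_u>-5/4$, and $|\gamma_u-\gamma_v|\le2$ for any two twins.*

*Proof:* Let $u,v$ be a pair whose shared rows hold the value $e$. Their scores are $(d-q)\gamma_u+qe$ and $(d-q)\gamma_v-qe$. We claim that
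$$e\in\{-1,0,1\},\qquad|\gamma_u-\gamma_v|\le1,\qquad e(\gamma_u-\gamma_v)\ge0.$$
A positive pick of $u$ or a negative pick of $v$ lowers both $e$ and $\gamma_u-\gamma_v$ by one. It requires $s_u\ge s_v$, which by the claim forces $e\ge0$ and $\gamma_u\ge\gamma_v$. So it preserves the claim. The other two picks are symmetric. The common drift and clipping preserve order and do not increase differences. This proves the claim and the first assertion.

A positively picked twin $u$ has $\gamma_u>-q/(d-q)>-1/4$. It also has $\gamma_u\ge\gamma_v-1$ for every twin $v$. A negatively picked twin has $\gamma_u\le\gamma_v+1$ for every twin $v$. The other assertions follow by induction. ■

**Lemma IV.2.** *Let $\Lambda\ge\max\{dB/4,\,1.2d\}$, and suppose that all twin scores have absolute value at most $\Lambda$ before time $\bar t$. Then $|\alpha_i|\le(\Lambda+2B)/m$ for every leaf up to time $\bar t$.*

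*Proof:* Put $a_0=(\Lambda+B)/m$. A positive pick of leaf $i$ requires $\alpha_i\ge-B/m$, and a negative pick requires $\alpha_i\le B/m$. Hence $\alpha_i\ge-a_0$ always, and a negative pick leaves $\alpha_i\le a_0$. All other steps raise $\alpha_i$ by at most $\rho$.

While $\alpha_i>a_0$, we have $\lambda>\Lambda$, so a tree column is picked. Consider $\frac12\sum D_j^2$ over all rows of the tree, which is at most $dn_1B^2$. The tree carries less than $0.001$ of the mass of $p$. By (1), each such step therefore changes this sum by at most
$$-0.999\lambda+0.51d\le-\lambda/2\le-dB/8.$$
There are at most $8n_1B$ such steps in a row. Thus $\alpha_i\le a_0+\rho(8n_1B+2)\le a_0+B/m$. ■

Define $\delta_0=1$ and $\delta_i=m\delta_{i-1}+1$, so that $\delta_i=(m^{i+1}-1)/(m-1)$.

**Lemma IV.3.** *Let $1\le\ell\le L+1$. Suppose that no tree row of level at most $\ell$, including the private rows of leaves, has yet been clipped. If $j,j'$ are level-$\ell$ rows of the same level-$\ell$ column, then $|D_j-D_{j'}|\le\delta_{\ell-1}$. The counts of any two groups below that column differ by at most $4m^{\ell-1}$.*

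*Proof:* Fix any isomorphism $v\mapsto v'$ from the subtree below $j$ to the subtree below $j'$, and put $\Delta_v=f_v-f_{v'}$. Let $b_i=\delta_i+\dots+\delta_{\ell-1}$ and $b_\ell=0$. We show by induction on time that $\Delta_v\le b_i$ for all sites $v$ of level $i$. For the common column above $j$ and $j'$, set $\Delta=0$.

The difference $\Delta_v$ increases only through a positive pick at $v$ or a negative pick at $v'$. Suppose that $\Delta_v=b_i$. If $v$ is an inner column, (5) gives
$$s_v-s_{v'}\le mb_{i-1}-(m+1)b_i+b_{i+1}=m\delta_{i-1}-\delta_i=-1,$$
so neither pick is possible.

If $v$ is a group, then $f_v\ge f_{v'}$, and its level-$1$ row exceeds that of $v'$ by at least $b_0-b_1=1$. Its largest score is therefore strictly below the largest score in $v'$, and the same holds for the smallest scores. Again neither pick is possible.

By symmetry and (5), $|D_j-D_{j'}|\le b_{\ell-1}=\delta_{\ell-1}$. For two groups, apply the argument at their lowest common ancestor, with an isomorphism mapping one to the other. This gives the bound $b_0\le4m^{\ell-1}$. ■

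**Lemma IV.4.** *Let $1\le h\le L$. Suppose that $|\alpha_i|\le a$ for all leaves up to time $\bar t$, where $K:=B-a\ge4m^{h-1}$. Then, up to time $\bar t$, all rows of levels $1,\dots,h$ satisfy*
$$|D_j|\le a+K/(m-1)+3m^{h-1}<B.$$
*In particular, they are not clipped.*

*Proof:* Put $V_0=a$ and
$$V_{\ell+1}=V_\ell+Km^{\ell-h}+2(h-\ell)m^\ell\qquad(0\le\ell\le h).$$
Then $V_h$ is at most the stated bound, $V_{h+1}\ge B$, and
$$(m+1)V_\ell=mV_{\ell-1}+V_{\ell+1}+2m^\ell\qquad(1\le\ell\le h).$$
We show by induction on time that rows of level $\ell$ satisfy $|D_j|\le V_\ell$. This is automatic for $\ell=h+1$, and it is the hypothesis for $\ell=0$.

A row $j$ of level $1\le\ell\le h$ increases only when a column $v$ just below it is picked positively, or the column $u$ above it is picked negatively. In both cases $s_v\ge s_u$. By Lemma IV.3,
$$mV_{\ell-1}-D_j\ge s_v\ge s_u\ge mD_j-(m-1)\delta_{\ell-1}-V_{\ell+1}.$$
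Hence $(m+1)(D_j+1)\le mV_{\ell-1}+V_{\ell+1}+m^\ell+m\le(m+1)V_\ell$. Decreases are symmetric. ■

The next lemma is the main step. It allows arbitrary clipping in the upper part of the tree. Let $J=\lfloor n/(4d)\rfloor$.

**Lemma IV.5.** *Let $5/4\le B\le B_0$. Let $I$ be an interval of $J$ steps, all but at most $0.01/\rho$ of which are positive picks of twins. Then $I$ contains at least $H/(200d)$ wasted steps.*

*Proof:* Let $w_I\le0.01/\rho$ be the number of wasted steps in $I$.

*Step 1: synchronization.* By Lemma IV.1, Lemma IV.2 applies at all times with $\Lambda=(d-500)B$. It gives $|\alpha_i|\le B-497B/m$, so the private rows of leaves are never clipped.

Let $h\ge0$ be least with $B\le m^{h+1}/100$. Then $h\le L$. If $h\ge1$, then $497B/m>4m^{h-1}$, so Lemma IV.4 applies. Call the subtree below a row of level $h+1$ a *block*. For $h=0$, a block is a single group. By Lemma IV.3, the counts of two groups in one block always differ by at most $4m^{L-1}$.

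*Step 2: a window with a steady threshold.* Let $F$ be the set of twins with no negative pick in $I$. Call a step *regular* if it picks a member of $F$. Since $J<n$, some twin is not picked in $I$, and its value does not decrease.

By Lemma IV.1, any twin starts at most $2$ above the initial value of this unpicked twin, and never falls more than $2$ below it. Its total drift in $I$ is at most $1$. A twin with $\nu\ge1$ negative picks therefore has at most $\nu+5\le6\nu$ positive picks. So twins outside $F$ receive at most $6w_I$ positive picks, and at most $0.07/\rho$ steps of $I$ are not regular.

Let $\theta(t)=(d-q)\max_{u\in F}\gamma_u(t)$. The function $\theta(t)-(d-q)\rho_0t$ is nonincreasing on $I$. By comparison with the unpicked twin, and since $d\rho_0J\le0.3$, its total decrease is at most $2d+1$.

Since $\rho J\ge d^2/6$, we can split $I$ into $5d$ windows of length at least $3/\rho$. On one of them, $W$, the function $\theta$ varies by at most $1$. Put $\beta=\min_W\theta+q+1$. By Lemma IV.1,
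$$\lambda\ge\beta-2q-1\ \text{ throughout }W,\qquad\lambda\le\beta\ \text{ at regular steps of }W.\tag{6}$$
The window contains a regular step, so $\beta\ge0$. Also $\beta\le(d-q)B+q+1\le(d-2)B$. Put $\omega=\beta/(m-1)\le B$.

*Step 3: all groups have almost finished a round.* Choose an integer $r$ such that all times with $\rho t-\omega-r\in[0.1,0.5]$ lie in $W$. There is a regular step at a time $t_0$ with $\rho t_0-\omega-r\in[0.1,0.2]$.

Fix a block. Let $U_\ell$ be the average of its level-$\ell$ rows at time $t_0$, with $U_{h+1}$ the value of the row above it. Averaging the scores on each level and using (6) gives $mU_\ell-U_{\ell+1}\le\beta$ for $1\le\ell\le h$. Therefore
$$U_1\le\omega+B/m^h\le\omega+m/100.$$
Some group $v$ of the block thus lies on a row $j$ with $D_j\le\omega+m/100$. Its largest score satisfies
$$m(\rho t_0-\lfloor f_v/H\rfloor)-D_j\le\beta=(m-1)\omega.$$
It follows that $\lfloor f_v/H\rfloor\ge\rho t_0-\omega-0.01>r$, and so $f_v\ge(r+1)H$. By Step 1, every group of the tree has $f_v(t_0)\ge(r+1)H-4m^{L-1}$.

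Let $W'$ consist of the times in $[t_0,t_0+0.3/\rho]$. It lies in $W$ and contains at least $0.2/\rho$ regular steps. Call a positive leaf pick in $W'$ *late* if its group has $f_v<(r+1)H$. There are $dm^L$ groups, and only wasted steps lower their counts. So there are at most $5m^{2L}+w_I$ late picks.

At any other positive leaf pick in $W'$, we have $\alpha_i\le\omega-1/2$. By (6), the level-$1$ row $j$ of that leaf then satisfies
$$D_j=m\alpha_i-\lambda\le\omega-m/2+2q+1.\tag{7}$$

*Step 4: a potential.* Define
$$Z_{L+1}=-B,\qquad Z_\ell=(\beta-d+Z_{\ell+1})/m\quad(1\le\ell\le L).$$
Since $0\le\beta\le(d-2)B$, induction gives $|Z_\ell|\le B$. Summing the recursion gives
$$Z_1\ge\omega-2-2B/m^L\ge\omega-2-m/50.\tag{8}$$

Let $Z$ be the vector with value $Z_\ell$ on rows of level $\ell$, and let $\Psi=\frac12\|D-Z\|_2^2$. Here all vectors are restricted to the rows of levels $1,\dots,L+1$. There are at most $2dm^L$ such rows, so $0\le\Psi\le4dm^LB^2$.

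Clipping cannot increase $\Psi$. A step therefore changes it by at most
$$(D-Z)^\top Ap-\sigma(D-Z)^\top a_i+\tfrac12\|Ap-\sigma a_i\|_2^2.$$
The first term equals $-H\rho(s_{\rm root}+dB)$, which is never positive. There are four kinds of steps in $W'$.

- At a regular step, $s_{\rm root}\ge-\beta\ge-(d-2)B$. The change is at most $-2H\rho B+d(H\rho)^2/2\le-H\rho B$.
- At a positive pick of an inner column, $Z^\top a_i=\beta-d$. By (6), the change is at most $-\lambda+\beta-d+0.6d\le0$.
- At a positive leaf pick that is not late, the change is at most $D_j-Z_1+1$. This is negative by (7) and (8).
- At any other step, the change is at most $3dB$.

Steps of the last kind are wasted steps, late picks, or positive picks of twins outside $F$. There are at most $8w_I+5m^{2L}$ of them. Summing over $W'$ yields
$$0.2HB\le4dm^LB^2+3dB(8w_I+5m^{2L}).$$
Since $B\le m^{L+1}/100$ and $H\ge d^5m^{2L}$, this gives $w_I\ge H/(200d)$. ■

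**Theorem IV.1.** *If $x^*=x^{(1)}$, $B\ge5/4$, $|\|p\|_1-1|\le\kappa$ and $T\le kR^2$, then $E>\kappa$.*

*Proof:* If $T<J$, at least $n/2$ twins are never picked, so $E\ge0.45$. Assume now that $T\ge J$ and $E\le\kappa$.

*Case 1: $B\le B_0$.* The number of steps that are not positive twin picks is at most $(1-n\rho_0+\kappa)T\le3T/d^3$. The run contains at least $2dT/n$ disjoint intervals of length $J$. At most $300\rho T/d^3\le330T/n$ of them violate the hypothesis of Lemma IV.5. Hence at least $dT/n$ satisfy it, and (3) gives
$$w\ge\frac{TH}{200n}\ge\frac{T}{400d^7m^L}>2\kappa T.$$
This contradicts (4).

*Case 2: $B>B_0$.* Consider a second run that clips at $B_0$ and makes the same picks for as long as the two states agree. Let $\bar t$ be the first time at which it has a twin with $\gamma_u>B_0/4$, or $T$ if there is no such time. We claim that it clips nothing up to time $\bar t$.

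The twin rows are not clipped, by Lemma IV.1 and the choice of $\bar t$. Apply Lemma IV.2 with $\Lambda=dB_0/4$, and then Lemma IV.4 with $h=L$. They bound all tree rows below the top by $0.27B_0$ in absolute value. So all scores other than the root's have absolute value at most $0.3dB_0$.

Whenever $|s_{\rm root}|>0.3dB_0$, the root is therefore picked and $|s_{\rm root}|$ decreases. Each step changes $s_{\rm root}$ by at most $d+1$. As long as the top rows are unclipped, we thus have $|s_{\rm root}|\le0.3dB_0+d+1$. By Lemma IV.3, these rows differ by at most $2m^L=200B_0/m$. Each has absolute value at most $0.4B_0$ and is not clipped at the next step. This proves the claim, so the two runs agree up to time $\bar t$.

If no twin ever exceeds $B_0/4$, the original run is also a valid run for $B_0$, and Case 1 applies. Otherwise, consider the deficits $p_i\bar t-f_i(\bar t)$.

- For twins, they are at least $B_0/4-2$, by Lemma IV.1.
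- For leaves, they are at least $-B_0$.
- For inner columns, they are at least $-(H+L)B_0$, by summing (5) down a path to a group.

Their sum over $S$ is therefore at least $nB_0/5$. On the other hand, it is at most
$$|\|p\|_1-1|\,T+2w\le5\kappa T\le5d^{-10}kR\le30nm^L/d^5,$$
by (3), (4) and $k\le3n$. This is less than $nB_0/5$, a contradiction. ■

## V. LARGE STEPS

When $B<5/4$, the cube is too small to record the deficit of a frequently picked column.

**Theorem V.1.** *If $x^*=x^{(2)}$, $B<5/4$ and $|\|p\|_1-1|\le\kappa$, then $E>\kappa$ for every $T\ge1$.*

*Proof:* Only singletons are picked, and each score is $d$ times the value of the column's rows. Let $z$ be the value of the heavy column. Write its entry of $p$ as $1-\zeta$, where $0.009\le\zeta\le0.011$. The light entries equal some $p_1\le6\cdot10^{-5}$. A positive heavy pick requires $z>0$ and lowers $z$ by $\zeta$ before clipping. No other step lowers $z$, so $z\ge-\zeta$ always.

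If $B<\zeta$, a positive heavy pick makes $z$ negative. No two such picks are consecutive, and the first step is idle. Thus $E\ge1/2-\zeta>\kappa$.

Now let $B\ge\zeta$, and suppose that $E\le\kappa$. Then $1\le w\le2\kappa T$. The value $z$ is never clipped from below. Let $Y$ be the total amount clipped from above. Balancing drift against picks gives
$$Y\le\kappa T+w+\zeta\le5\kappa T.\tag{9}$$

Take two successive positive light picks, at steps $s<t$, and suppose that no step in $[s-1,t]$ is wasted. We claim that at least $0.1$ is clipped from $z$ in this interval.

If two consecutive steps of the interval are light picks, they add $2(1-\zeta)$ to a value of at least $-\zeta$, and the claim follows. Otherwise, steps $s-1$ and $t-1$ are heavy picks. At most $B/\zeta+1\le140$ steps lie between $s$ and $t$.

Let $\theta_s,\theta_t$ be the values of the two light columns when they are picked. At step $t$, the column picked at step $s$ has value at most $-\min\{1-\theta_s,B\}+0.01$. The pick at step $t$ has the largest absolute value, so $\theta_t\ge\min\{1-\theta_s,B\}-0.01$. One of the two picks therefore has value $\theta\ge\min\{0.49,B-0.01\}$.

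At the heavy pick just before it, $z\ge\theta-p_1$. After these two steps and before clipping,
$$z\ge\theta-p_1+1-2\zeta\ge\min\{1.46,\,B+0.96\}\ge B+0.1.$$
This proves the claim.

There are at least $0.009T$ positive light picks, and $T\ge1/(2\kappa)$. They form at least $0.004T$ disjoint successive pairs. Every step lies in at most two of the corresponding intervals, so at least $0.004T-2w\ge0.003T$ of the intervals contain no wasted step. Hence $Y\ge0.00015T$, contradicting (9). ■

## VI. ITERATION COMPLEXITY OF GAME

We now pad the core to an expander of the required size. From here on, $d_0$ denotes the constant degree used in Sections III–V.

**Theorem VI.1.** *For every $\epsilon\in(0,1/6)$ there are constants $c,C,k_0>0$ with the following property. Let $k\ge k_0$, $N\ge4k$ and $1\le R\le k^{1/3}$. There exist a $(2k,\epsilon,d)$-expander with $N$ columns,*
$$d\le C\log(N/k),\qquad M\le Ckd,$$
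*and two $k$-sparse vectors $x^{(1)},x^{(2)}$ of unit $\ell_1$ norm, such that the following holds.*

*Take any $\eta>0$, any $0<\tau\le1+c/R$ and any $1\le T\le kR^2$. Let $x^*=x^{(1)}$ if $\eta\tau\le4d/5$, and let $x^*=x^{(2)}$ otherwise. On input $y=\Phi x^*$, and under any tie-breaking rule, the output of GAME satisfies*
$$\|\hat x-x^*\|_1\ge c/R.$$
*The same bound holds after any coordinates of $\hat x$ are set to zero.*

*Proof:* Let $d$ be the least multiple of $d_0$ allowed in Theorem II.1(a). Repeat each row of the $0/1$ core $d/d_0$ times. On fresh rows, add enough columns of the expander from Theorem II.1(a) to reach $N$ columns. By Lemma III.1, the result is a $(2k,\epsilon,d)$-expander with $O(kd)$ rows.

The added columns are never picked. Copies of a row hold equal values, so repetition multiplies all scores by the same factor. The run is thus a run of (1) on the core, with $B=d/(\eta\tau)$.

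Put $c=d_0^{-10}/2$, so that $\kappa=2c/R$. Then $\|p\|_1=1/\tau\ge1-\kappa$. If $\|p\|_1>1+\kappa$, the error is at least $1-\tau\ge\kappa/2$. Otherwise, Theorem IV.1 or Theorem V.1 gives $E>\kappa$. By (2), the error is then at least $\tau\kappa\ge\kappa/2$. ■

**Corollary VI.1.** *Let $C,k_0$ be as above, and let $k\ge k_0$, $N\ge4k$ and $k\le T\le k^{5/3}$. Run GAME with $\tau=1$ and $y=\Phi x^*$. Then*
$$\sup_\Phi\ \inf_{\eta>0}\ \sup_{x^*}\ \|\hat x-x^*\|_1=\Theta\big(\sqrt{k/T}\big).$$
*Here $\Phi$ ranges over $(2k,\epsilon,d)$-expanders of any degree with $N$ columns and $M\le Ckd$, and $x^*$ ranges over $k$-sparse vectors with $\|x^*\|_1=1$. The same estimate holds for the residual $\|\Phi\hat x-y\|_1$.*

*Proof:* Lemma II.1 bounds the residual from above. Theorem VI.1, with $R=\sqrt{T/k}$, bounds the error from below. Theorem II.1(b) transfers each bound to the other quantity. ■

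**Remark VI.1.** *The bound persists with noise. Append a zero row and put the noise $\mu$ on it, which changes no pick. Write $\mathrm{SNR}_1=\|x^*\|_1/\|\mu\|_1$, and suppose that it lies between a large constant and $k^{1/3}$. With $\tau=\|x^*\|_1$, reaching error $O(\|\mu\|_1)$ then takes $\Omega(k\,\mathrm{SNR}_1^2)$ iterations in the worst case. The upper bound in [1] is $O(M\,\mathrm{SNR}_1^2)$.*

**Remark VI.2.** *No fixed noiseless instance with $\tau=\|x^*\|_1$ is hard for all $\eta$ and $T$. The increments in (1) come from a finite set and have nonpositive inner product with $D$. By the perceptron cycling theorem [7], the unclipped iterates are bounded. For small enough $\eta$, the residual is therefore $O(1/T)$, with a constant depending on the instance.*

**Remark VI.3.** *The bisection procedure e-GAME of [1] may also try radii above $(1+c/R)\|x^*\|_1$. We prove nothing about those calls, so we do not claim a lower bound for e-GAME as a whole. The recovery bound on which it relies [1, Thm. IV.2] charges the excess radius as additional error.*

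## VII. CONCLUSIONS

We determined the worst-case rate of Euclidean GAME with a constant step size and the correct radius. On lossless expanders with $O(kd)$ rows, it is $\Theta(\sqrt{k/T})$ for large $k$ and $k\le T\le k^{5/3}$. The $1/T$ behavior reported in [1] thus cannot be derived from expansion alone with a constant nearly linear in $M$.

Our constants are very large and our graph is purpose-built, so the result does not conflict with those experiments. It remains open whether the horizon $k^{5/3}$ can be extended, and whether the bound holds for random expanders, varying step sizes, other Bregman functions or larger radii.
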